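# A Lorentz-Norm Law for the High-Accuracy Latency of Federated Learning with Smooth Local Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—The training time of federated learning depends on which clients are selected, since clients differ in both data and response time. Chen *et al.* choose selection probabilities that minimize an upper bound on this time. We determine how far any scheme can improve on their guarantee. Client $i$ has weight $d_i$, fixed latency $\delta_i$, an $L$-smooth nonconvex objective, and stochastic gradients with second moment at most $G_i^2$. A round holds up to $M$ independent runs of $I$ gradient evaluations, and clients may repeat. Suppose that the dimension and dataset sizes are unrestricted, that every $G_i^2\ge L\Gamma$ where $\Gamma$ bounds the initial gap, and that $\epsilon$ is small. Then the minimax expected latency for reaching $\mathbb E\|\nabla f\|^2\le\epsilon$ is $\Theta(L\Gamma H/(MI\epsilon^2))$, where $H$ is the Lorentz $L^{1/3,2/5}$ quasi-norm of the products $\delta_iG_i^2$. The constants are universal, and the lower bound covers all adaptive randomized first-order schemes. With $N$ equally weighted clients, square-root importance sampling can lose a factor of order $N$, and the guarantee of Chen *et al.* a factor of order $MNI$.**

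***Index Terms*—Federated learning, client selection, latency heterogeneity, lower bounds, Lorentz norm.**

## I. Introduction

Federated learning trains one model on data held by many edge devices. A synchronous round ends only when its slowest participant replies, yet slow devices may hold data that the model needs. The server must therefore decide how often each device is worth waiting for.

Chen *et al.* [1] treat this decision as an optimization problem, extending the strongly convex analysis of Luo *et al.* [2] to nonconvex objectives. They draw participants independently from a distribution $\mathbf p$, and minimize the expected round length times a bound on the number of rounds. With equal latencies, their solution is the norm selection $p_i\propto d_iG_i$, which is related to [3].

These designs minimize the variance of an unbiased estimate of the current gradient, as do Neyman allocation [4], importance sampling [5], and its cost-aware version [6]. This principle leads to the *square-root law* $(\sum_id_iG_i\sqrt{\delta_i})^2$. For equal weights and costs, H. Chen, Wei, and Luo [7] prove that this law is optimal when the global objective is $L$-smooth and the local ones are only $NL$-smooth. Tyurin and Richtárik [8] find the optimal time for workers with unequal speeds and a common variance, also under global smoothness.

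However, [1] assumes that *every local objective* is $L$-smooth. The contribution of a group of clients with small total weight then changes slowly, so its old gradients remain useful. Stale gradients are reused in [9], and gradient sliding [10] evaluates smoother components less often. Closest in spirit is the work of Dorn *et al.* [11], who give each client its own averaging window to track a convex objective under external drift. Their lower bound puts groups of clients on different time scales, as ours does, and matches their upper bound up to the sixth root of the number of scales. In our problem nothing drifts, so a lower bound must force the algorithm itself to keep moving.

Our contributions are as follows.

1) We prove a latency lower bound for every adaptive randomized first-order scheme in unrestricted dimension. The hard instance forces the optimizer to track signals on many time scales at once.
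2) We give a schedule that matches it up to a universal constant when $\min_iG_i^2\ge L\Gamma$, the target $\epsilon$ is small, and repeated selections give independent runs. The optimal latency is governed by a Lorentz quasi-norm, which can be of order $N$ times smaller than the square-root law.
3) In the same regime, we give an example on which the guarantee of [1] loses a factor of order $MNI$. Independent selection from a fixed distribution alone loses a factor of order $M$, whatever the server computes.

Section II gives the model. Section III states the bounds, and Section IV compares them with probabilistic selection. Section V concludes.

## II. System Model

### A. Federated Learning

There are $N$ clients with weights $d_i>0$ that sum to one. Starting from $x_0$, the server seeks a stationary point of

$$f(x)=\sum_{i=1}^Nd_iF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).$$

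An *instance* is a problem of this form that satisfies the following assumptions from [1].

**Assumption 1.** *Each $F_i$ is differentiable and bounded below, and $f(x_0)-\inf f\le\Gamma$.*

**Assumption 2.** *Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 3.** *For every $x$, the sample gradient is unbiased and $\mathbb E\|\nabla F_i(x,\xi)\|^2\le G_i^2$, where $G_i>0$.*

The dimension and the dataset sizes are unrestricted. We write $d_{\min}$, $G_{\min}$, and $\delta_{\max}$ for extreme values over the clients. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### B. Latency Model

A *run* of client $i$ makes at most $I$ evaluations and takes time $\delta_i>0$. We take $\delta_i$ to be constant, whereas [1] uses its average over rounds. An evaluation returns $F_i(x,\xi)$ and $\nabla F_i(x,\xi)$ at a chosen point, for a fresh independent sample or one drawn earlier. Samples are accessible only through evaluations.

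A round contains at most $M\le N$ runs and lasts as long as the slowest one. The overall latency $\Delta$ is the sum of the round lengths.

### C. Client Selection Model

A *scheme* chooses the participants, evaluation points, stopping time, and output $\hat x$ by arbitrary randomized rules that may use all past observations. It knows $L,\Gamma,\epsilon$ and all $d_i,G_i,\delta_i$.

As in [1], a client may appear several times in a round. We treat its appearances as independent runs. Remark 2 discusses distinct participants.

### D. Problem Formulation

A scheme is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance. We study

$$\Delta^*=\inf_{\epsilon\text{-accurate schemes}}\ \sup_{\text{instances}}\ \mathbb E(\Delta).$$

## III. Minimax Latency

### A. Analytical Expression

Let $\kappa_i=\delta_iG_i^2$. Sort these numbers as $\kappa_{(1)}\ge\dots\ge\kappa_{(N)}$. Let $u_k$ be the total weight of the first $k$ clients in this order, with $u_0=0$. Define

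$$H=\left[\sum_{k=1}^N\kappa_{(k)}^{2/5}\left(u_k^{6/5}-u_{k-1}^{6/5}\right)\right]^{5/2}.\tag{1}$$

This is the $L^{1/3,2/5}$ quasi-norm of $\kappa$ under the weights $d_i$. We compare it with the power means $H_q=(\sum_id_i\kappa_i^q)^{1/q}$, of which $H_{1/2}$ is the square-root law.

**Proposition 1.** *We have*

$$H\le2H_{1/3}\le2H_{1/2},\qquad H_{1/3}\le CH\sqrt{\log(e/d_{\min})},\qquad H_{1/2}\le 9H/d_{\min}.$$

The proof is in Appendix C. The logarithm cannot be removed: if $d_i\propto2^{-i}$ and $\kappa_i=8^i$, then $H_{1/3}=\Theta(N^3)$ and $H=\Theta(N^{5/2})$.

### B. Training Schedule and Upper Bound

For $g\in\mathbb Z$, *tier* $g$ consists of the clients with $32^g\le\kappa_i<32^{g+1}$. Let $w_g$ be its total weight, and put

$$W_g=\sum_{g'\ge g}w_{g'},\qquad Z=\sum_{g\in\mathbb Z}4^gW_g^{6/5}.$$

For each nonempty tier $g$ and each client $i$ in it, set

$$a_g=\sqrt{\frac{4^gW_g^{6/5}}{Z}},\qquad \beta_g=\min\left\{1,\frac{W_g}{a_g}\right\},\qquad r_i=\left\lceil\frac{80\beta_gw_gd_iG_i^2}{a_g^2I\epsilon}\right\rceil.\tag{2}$$

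A *sweep at $x$* gives client $i$ exactly $r_i$ runs, each evaluating $I$ fresh gradients at $x$. The runs are listed by decreasing latency and cut into rounds of $M$. For each tier, the sweep returns the sum $o_g$, over its clients, of $d_i$ times the client's average gradient.

> **Algorithm 1: Sorted sweeps with tier-wise double smoothing**
>
> 1. Set $T=\lceil16L\Gamma/\epsilon\rceil$ and perform $T$ sweeps at $x_0$. For each nonempty tier, initialize $\mu_g$ and $\nu_g$ to the average of the returned $o_g$.
> 2. For $t=0,\dots,T-1$:
>    - perform a sweep at $x_t$;
>    - set $\mu_g\leftarrow(1-\beta_g)\mu_g+\beta_go_g$, and then $\nu_g\leftarrow(1-\beta_g)\nu_g+\beta_g\mu_g$;
>    - set $v_t=\sum_g(2\mu_g-\nu_g)$ and $x_{t+1}=x_t-v_t/(4L)$.
> 3. Output a uniformly random one of $x_0,\dots,x_{T-1}$.

**Theorem 1.** *Let Assumptions 1–3 hold and $\epsilon\le d_{\min}L\Gamma$. Algorithm 1 is $\epsilon$-accurate, and*

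$$\Delta\le C\,\frac{L\Gamma H}{MI\epsilon^2}+C\,\frac{L\Gamma}{\epsilon}\left(\delta_{\max}+\frac1M\sum_i\delta_i\right).\tag{3}$$

The estimate $2\mu_g-\nu_g$ is Brown's double exponential smoothing [12]. Its lag is a band-pass filter, centered at frequency $\beta_g$, applied to the increments of the tier's gradient. These frequencies are geometrically separated, so the lags add in squares, as in Littlewood–Paley theory. The full proof is in Appendix A.

### C. Lower Bound

We prove the lower bound for arbitrary prices $\lambda\in(0,\infty)^N$. Let $H(\lambda)$ be (1) with $\kappa_i=\lambda_iG_i^2$, and let $n_i$ count the evaluations made by client $i$.

**Theorem 2.** *Let $\Gamma'=\min\{\Gamma,G_{\min}^2/L\}$ and $\epsilon\le c\,d_{\min}^2L\Gamma'$. For every $\lambda$, every $\epsilon$-accurate scheme satisfies*

$$\sup_{\text{instances}}\mathbb E\sum_i\lambda_in_i\ge c\,\frac{L\Gamma'H(\lambda)}{\epsilon^2}.\tag{4}$$

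*In particular, $\Delta^*\ge cL\Gamma'H/(MI\epsilon^2)$.*

The proof, in Appendix B, uses the zero-chains, random rotations, and Bernoulli masking of [13], [14]. The new ingredient is a chain coupled to a clock coordinate. All clients hold this chain without noise. Each tier also holds hidden directions that change with the clock, at a rate permitted by the tier's weight. The next link becomes visible only when a constant weighted fraction of the current directions is known. A scheme must therefore keep paying to learn new directions.

**Corollary 1.** *If $G_{\min}^2\ge L\Gamma$ and $\epsilon\le c\,d_{\min}^4L\Gamma/I$, then, with universal constants,*

$$\Delta^*=\Theta\!\left(\frac{L\Gamma H}{MI\epsilon^2}\right).$$

*Proof.* By (1), $H\ge u_k^3\kappa_{(k)}$ for every $k$. Hence $H\ge d_{\min}^3G_{\min}^2\delta_{\max}$. Since $M\le N\le1/d_{\min}$, the parenthesis in (3) is at most $2N\delta_{\max}/M\le2H/(MI\epsilon)$. Apply Theorems 1 and 2. □

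**Remark 1.** *The condition $G_{\min}^2\ge L\Gamma$ serves to fit the gradient of the noiseless chain within Assumption 3. A similar condition appears in [15]. If $G_i^2$ bounds only the variance, the same proofs give (3), and give (4) with $\Gamma'=\Gamma$ for $\epsilon\le c\,d_{\min}^2\min\{L\Gamma,G_{\min}^2\}$.*

**Remark 2.** *Theorem 2 remains valid if the participants of a round must be distinct. Theorem 1 does too when the clients form groups of size at least $M$ with identical $(d_i,G_i,\delta_i)$. In that case, list the runs group by group, cycling through the members.*

## IV. Comparison with Probabilistic Client Selection

### A. The Guarantee of Chen *et al.*

For $m\le M$ independent draws from $\mathbf p$, let $\bar\delta(\mathbf p,m)$ be the expected round length. Put

$$V(\mathbf p,m)=\frac1m\sum_i\frac{d_i^2G_i^2}{p_i},\qquad J=\inf_{\mathbf p,\ m\le M}\bar\delta(\mathbf p,m)\,V(\mathbf p,m).$$

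Problem (P2) of [1] minimizes $T\bar\delta$ subject to $T\ge(2L\Gamma+V)^2/\epsilon^2$. With at most $M$ draws per round, its value is therefore at least $8L\Gamma J/\epsilon^2$. This is also the leading term obtained from [1, Theorem 1] when the step size is optimized.

Taking $m=1$ and $p_i\propto d_iG_i/\sqrt{\delta_i}$ gives $J\le H_{1/2}\le9H/d_{\min}$. In the regime of Corollary 1, that leading term is thus $O(MI/d_{\min})$ times $\Delta^*$. The next example attains this factor.

### B. An Example

Let all $G_i=G$. A set of *slow* clients of total weight $w\le1/2$ has latency $w^{-3}$, and all others have latency $1$. Assume $M\le w^{-2}$, and write $X=L\Gamma G^2/\epsilon^2$.

**Corollary 2.** *In this example, under the conditions of Corollary 1:*

*(a) $\Delta^*=\Theta(X/(MI))$, while $H_{1/2}/H=\Theta(1/w)$.*

*(b) Suppose that an $\epsilon$-accurate scheme runs $T$ rounds, each with $m\le M$ independent draws from $\mathbf p$, where $(\mathbf p,m,T)$ depends only on the known parameters. Then $\mathbb E(\Delta)\ge cX/I$, whatever its update rules.*

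*(c) $J\ge G^2/(2w)$, so the value of (P2) is at least $4X/w$.*

The last loss is not only a weakness of the analysis. For $I=1$, the method of [1] is

$$x_{t+1}=x_t-\gamma\sum_{l=1}^m\frac{d_{i_l}}{mp_{i_l}}\nabla F_{i_l}(x_t,\xi_l).\tag{5}$$

Here we apply the weights to the updates. As printed, [1, (4)] applies them to the models. With zero gradients and $\mathbf p\ne(d_i)$, that rule multiplies $x_t$ by a nonconstant random scalar, contrary to [1, Lemma 3].

**Proposition 2.** *In the setting of Corollary 2, let $0<\gamma\le\min_ip_i/(Ld_i)$. If (5) satisfies $\mathbb E\|\nabla f(x_T)\|^2\le\epsilon$ on every instance, then its expected latency is at least $X/(512w)$.*

Both results are proved in Appendix C. Table I shows the case of equal weights and one slow client.

| Design | Latency | Ratio to $\Delta^*$ |
|---|---|---|
| Algorithm 1 | $\Theta(X/(MI))$ | $\Theta(1)$ |
| Any scheme with fixed independent selection | $\Omega(X/I)$ | $\Omega(M)$ |
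| Square-root bound $L\Gamma H_{1/2}/(MI\epsilon^2)$ | $\Theta(NX/(MI))$ | $\Theta(N)$ |
| Guarantee (P2) of [1] | $\Omega(NX)$ | $\Omega(MNI)$ |

TABLE I: The example with $d_i=w=1/N$.

A large gap remains without repeated participants. Take equal weights and $M$ slow clients, with $M\le\min\{N^{2/3},N/2\}$. Then Remark 2 applies, and (P2) loses a factor $\Omega(NI)$.

## V. Conclusion

We have determined the minimax latency of client selection under the assumptions of [1], up to universal constants, for small $\epsilon$ and $G_{\min}^2\ge L\Gamma$. Sorting the participants into rounds and keeping two buffers per tier suffices to attain it. In general, no choice of fixed selection probabilities does. Our bounds do not settle moderate accuracies, prescribed dataset sizes, or distinct participants drawn from an arbitrary population.

## Appendix A: Proof of Theorem 1

### A. Lemma 1 & Proof

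**Lemma 1.** *Let $Y=\sum_g4^gw_g^{6/5}$. Then $\frac13H^{2/5}\le Z\le\frac43H^{2/5}$ and $Z\le2Y$.*

*Proof.* Let $W(s)$ be the weight of the clients with $\kappa_i^{2/5}\ge s$. Then $W(4^g)=W_g$, and summation by parts gives $H^{2/5}=\int_0^\infty W(s)^{6/5}ds$. We have $W(s)\ge W_g$ on $(4^{g-1},4^g]$ and $W(s)\le W_g$ on $[4^g,4^{g+1})$. Hence $\frac34Z\le H^{2/5}\le3Z$.

Since $W_g=\sum_{k\ge0}w_{g+k}$, Minkowski's inequality in $\ell^{6/5}$ gives $Z^{5/6}\le\sum_{k\ge0}4^{-5k/6}\,Y^{5/6}$. Finally, $(1-4^{-5/6})^{-6/5}<2$. □

### B. Lemma 2 & Proof

Define the smoothing operator by $(S_gq)_t=\beta_g\sum_{s=0}^t(1-\beta_g)^{t-s}q_s$.

**Lemma 2.** *For any vector sequences $q_g$ with $q_{g,0}=0$,*

$$\sum_{t=0}^{T-1}\Big\|\sum_g\big((1-S_g)^2q_g\big)_t\Big\|^2\le3\sum_{g:\,\beta_g<1}\beta_g^{-2}\sum_{t=1}^{T-1}\|q_{g,t}-q_{g,t-1}\|^2.$$

*Proof.* Tiers with $\beta_g=1$ contribute nothing. For the others, $\beta_g=\sqrt Z\,W_g^{2/5}2^{-g}$, so successive values decrease by a factor of at least two.

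By causality, we may take each $q_g$ to be constant from time $T-1$ on. The map from its increments to $(1-S_g)^2q_g$ has transfer function

$$\mathcal K_g(\omega)=\frac{(1-\beta_g)^2(1-\omega)}{(1-(1-\beta_g)\omega)^2}.$$

For $|\omega|=1$ and $s=|1-\omega|>0$,

$$|1-(1-\beta_g)\omega|^2=\beta_g^2+(1-\beta_g)s^2\ge(1-\beta_g)(\beta_g^2+s^2).$$

Thus $\beta_g|\mathcal K_g(\omega)|\le\min\{s/\beta_g,\beta_g/s\}$, and

$$\sum_g\beta_g^2|\mathcal K_g(\omega)|^2\le2\sum_{k\ge0}4^{-k}<3.$$

Apply Cauchy–Schwarz over $g$ at each frequency, and then Parseval's identity. □

### C. Proof of Theorem 1

*Estimation error.* Let $o_{g,t}$ be returned at step $t$, and let $\bar o_{g,t}=\sum_{i\in\text{tier }g}d_i\nabla F_i(x_t)$ be its conditional mean. By (2), its conditional variance is at most

$$\sum_{i\in\text{tier }g}\frac{d_i^2G_i^2}{Ir_i}\le\sigma_g^2:=\frac{a_g^2\epsilon}{80\beta_g}.$$

Since $\sum_ga_g^2\le1$, we have $\sum_g\beta_g\sigma_g^2\le\epsilon/80$.

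Let $\hat o_g$ be the initial value of the two buffers. As sequences, $\mu_g-\hat o_g=S_g(o_g-\hat o_g)$ and $\nu_g-\hat o_g=S_g^2(o_g-\hat o_g)$. Therefore

$$\begin{aligned}2\mu_g-\nu_g-\bar o_g={}&(2S_g-S_g^2)(o_g-\bar o_g)-(1-S_g)^2(\bar o_{g,0}-\hat o_g)\\&-(1-S_g)^2(\bar o_g-\bar o_{g,0}).\end{aligned}$$

Summing over $g$ splits $v_t-\nabla f(x_t)$ into three terms. We bound the expected squared norm of each, summed over $t<T$.

1) *Noise.* The kernel of $S_g$ has $\ell^1$ norm $1$ and $\ell^2$ norm at most $\sqrt{\beta_g}$. Hence the kernel of $2S_g-S_g^2$ has $\ell^2$ norm at most $3\sqrt{\beta_g}$. The errors $o_{g,t}-\bar o_{g,t}$ are uncorrelated across pairs $(g,t)$. This term contributes at most $9T\epsilon/80$.

2) *Initialization.* The operator $1-S_g$ maps the constant sequence $1$ to $(1-\beta_g)^{t+1}$, whose squared $\ell^2$ norm is at most $1/\beta_g$. A second application at most doubles the norm. The errors $\bar o_{g,0}-\hat o_g$ are independent and centered, with variances at most $\sigma_g^2/T$. Also $\beta_g\ge d_{\min}\ge1/T$. This term contributes at most $\sum_g4\sigma_g^2/(T\beta_g)\le4T\epsilon/80$.

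3) *Lag.* If $\beta_g<1$, Assumption 2 gives
$$\|\bar o_{g,t}-\bar o_{g,t-1}\|\le w_g\|v_{t-1}\|/4\le\beta_ga_g\|v_{t-1}\|/4.$$
Applying Lemma 2 on each sample path bounds this term by $\frac3{16}\sum_t\mathbb E\|v_t\|^2$.

Together,

$$\sum_t\mathbb E\|v_t-\nabla f(x_t)\|^2\le\frac{39}{80}T\epsilon+\frac9{16}\sum_t\mathbb E\|v_t\|^2.$$

*Accuracy.* Smoothness of $f$ gives

$$8L\big(f(x_t)-f(x_{t+1})\big)\ge\|\nabla f(x_t)\|^2+\tfrac34\|v_t\|^2-\|v_t-\nabla f(x_t)\|^2.$$

Summing over $t$ yields $\sum_t\mathbb E\|\nabla f(x_t)\|^2\le8L\Gamma+\frac{39}{80}T\epsilon\le T\epsilon$.

*Latency.* In a sweep, each round after the first is no longer than the average latency of the runs in the preceding round. A sweep therefore takes at most $\delta_{\max}+\frac1M\sum_ir_i\delta_i$. Using $\beta_g\le W_g/a_g$ and $a_g^5=32^gW_g^3/Z^{5/2}$, we get

$$\sum_ir_i\delta_i\le\sum_i\delta_i+\frac{2560}{I\epsilon}\sum_g\frac{32^gW_g^3}{a_g^3}\le\sum_i\delta_i+\frac{2560\,Z^{5/2}}{I\epsilon}.$$

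There are $2T\le34L\Gamma/\epsilon$ sweeps, so Lemma 1 gives (3). □

## Appendix B: Proof of Theorem 2

Form the tiers with $\kappa_i=\lambda_iG_i^2$, and write $H$ for $H(\lambda)$. Lemma 1 applies unchanged.

### A. Construction

Keep the nonempty tiers with $4^gw_g^{6/5}\ge Yw_g^2/2$, and let $Y'$ be the sum of $4^gw_g^{6/5}$ over them. Since $\sum_gw_g^2\le1$, we have $Y\ge Y'\ge Y/2\ge H^{2/5}/12$. From now on, $g$ ranges over the kept tiers. For a constant $\Lambda\ge8$, put

$$e_g=\sqrt{4^gw_g^{6/5}/Y'},\qquad \ell_g=\Lambda e_g/w_g.$$

Then

$$\sum_ge_g^2=1,\qquad \ell_g\ge\frac{\Lambda}{\sqrt2}\ge5,\qquad \frac{e_g^5}{w_g^3}\le\frac{C\,32^g}{H}.\tag{6}$$

Fix a smooth function $\Psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\Psi'>0$ on $(1,2)$. Define

$$\begin{aligned}b(u)&=\Psi(u+2)-\Psi(u+1),& B(u)&=\Psi(u+3)-\Psi(u),\\ \Phi(u)&=2+\arctan u,& \Pi(u)&=\int_0^{-u}\Psi(s)\,ds.\end{aligned}$$

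All four functions are nonnegative, and they have the following properties.

- $b$ vanishes outside $(-1,1)$, and $\sum_{k\in\mathbb Z}b(u-k)=1$.
- $B$ vanishes outside $(-2,2)$ and equals $1$ on $[-1,1]$.
- $\Pi$ is nonincreasing, vanishes on $[-1,\infty)$, and has slope $-1$ on $(-\infty,-2]$.

Let $K\ge1$ be an integer. The variables are a clock $\tau\in\mathbb R$, chain coordinates $y_1,\dots,y_K$, and coordinates $z_{g,k}$ for $0\le k\le\lceil K/\ell_g\rceil$. Put $s_j=\Psi(y_j)$ for $1\le j\le K$, with $s_j=1$ for $j\le0$ and $s_j=0$ for $j>K$. Write $b_{g,k}(\tau)=b(\tau/\ell_g-k)$, and define

$$\begin{aligned}
Q_0&=\int_0^\tau\sum_{j\in\mathbb Z}b(u-j)(1-2s_j)\,du+\sum_{j=1}^K\big[\Pi(y_j)-s_j-s_{j+1}\Phi(y_j)\big],\\
Q_1&=-\sum_{j=1}^KB(\tau-j)\,s_{j-1}\Phi(y_j),\\
P&=\sum_{g,k}e_g^2\,b_{g,k}(\tau)\,\Psi(32z_{g,k}/e_g),\\
h_{g,k}&=-e_g\ell_g\,b_{g,k}(\tau)\arctan(z_{g,k}/\ell_g).
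\end{aligned}$$

Let $h_g=\sum_kh_{g,k}$ and $h=\sum_gh_g$. For a constant $\theta\in(0,1]$, set

$$\varphi=Q_0+\theta\,\Psi(8P)\,Q_1+2\sqrt{1+\|z\|^2},\qquad \bar f=\varphi+h.$$

Here $Q_0$ ties the clock to the chain, and $Q_1$ reveals the next link. The factor $\Psi(8P)$ switches $Q_1$ on only when enough of the current $z$-coordinates are large. The terms $h_{g,k}$ reveal those coordinates.

### B. Lemma 3 & Proof

**Lemma 3.** *The following hold with $C$ independent of $\theta$, $\Lambda$, $K$, and the tiers.*

*(i) The value, gradient, and Hessian of $\Psi(8P)Q_1$ have norm at most $C$. Also $\|\nabla\varphi\|\le C\sqrt K$ and $\|\nabla^2\varphi\|\le C$.*

*(ii) Each $h_g$ is bounded, $\|\nabla h_{g,k}\|\le Ce_g$, and $\|\nabla^2h_g\|\le Cw_g$.*

*(iii) $|h|\le\|z\|$, $\|\nabla_zh\|\le1$, and $|\partial_\tau h|\le C\|z\|/\Lambda$.*

*(iv) $\varphi\ge-CK$ and $\bar f(0)-\inf\bar f\le CK$.*

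*Proof.* At any $\tau$, at most two indices $k$ per tier, and at most four terms of $Q_1$, have a nonzero value or derivative.

(i) It follows that $Q_1$ has bounded value, gradient, and Hessian. The first two $\tau$-derivatives of $P$ are at most $C\sum_ge_g^2=C$ in absolute value. The vectors $\nabla_zP$ and $\partial_\tau\nabla_zP$ have at most two nonzero entries per tier, each of size $O(e_g)$. The $z$-Hessian of $P$ is diagonal with bounded entries. This proves the first claim.

All first and second partial derivatives of $Q_0$ are bounded. Its $y$-Hessian is tridiagonal, and $\partial_\tau\nabla_yQ_0$ has at most two nonzero entries. The bounds on $\varphi$ follow.

(ii) Boundedness is clear. The first derivatives of $h_{g,k}$ are $O(e_g)$, and the second derivatives are $O(e_g/\ell_g)=O(w_g/\Lambda)$.

(iii) We have $|\partial h/\partial z_{g,k}|\le e_gb_{g,k}$, and $h=0$ at $z=0$. This gives the first two bounds. The third follows from $|\partial_\tau h_{g,k}|\le Cw_g|z_{g,k}|/\Lambda$ and $\sum_gw_g\le1$.

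(iv) The integrand in $Q_0$ lies in $[-1,1]$. It equals $-1$ for $u\le0$ and $1$ for $u\ge K+1$, so the integral is at least $-(K+1)$. Hence $\varphi\ge-CK+2\|z\|$. Now use (iii) and $\bar f(0)=2$. □

We fix $\theta$ and $\Lambda$ as universal constants such that

$$\theta\|\nabla(\Psi(8P)Q_1)\|\le\tfrac18,\qquad|\partial_\tau h|\le\tfrac18\|z\|.\tag{7}$$

### C. Lemma 4 & Proof

**Lemma 4.** *There is a universal $c_0\in(0,1]$ with the following property. At every point with $y_K\le1$, some unit vector $v$ satisfies*

$$\langle\nabla\bar f,v\rangle\le-c_0\qquad\text{and}\qquad\langle(0,y,z),v\rangle\le2.$$

*Proof.* For $j\ge1$ we have $\int_0^\tau b(u-j)\,du\ge0$. Hence every term of $\bar f$ is nonincreasing in each $y_j$. Since $Q_1\le0$, the product $\Psi(8P)Q_1$ is also nonincreasing in each $z_{g,k}$. In each case below, we assume that the earlier cases fail.

*Case 1: $\|z\|\ge1$.* Take $v=-(0,0,z)/\|z\|$. By Lemma 3(iii) and (7), the directional derivative is at most $-\sqrt2+1+\frac18<-\frac14$.

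*Case 2: $|\partial_\tau Q_0|\ge\frac12$.* By (7), $|\partial_\tau\bar f|\ge\frac14$. Take $v$ along the $\tau$-axis.

Since $s_K=0$, Case 2 covers $\tau\le0$ and $\tau\ge K$. From now on, $\tau\in[j-1,j]$ for some $1\le j\le K$.

*Case 3: $P<\frac14$.* For each $g$, choose $k(g)$ with $b_{g,k(g)}(\tau)\ge\frac12$. Let $\mathcal A=\{g:z_{g,k(g)}<e_g/16\}$. Then $P\ge\frac12\sum_{g\notin\mathcal A}e_g^2$, so $a^2:=\sum_{g\in\mathcal A}e_g^2>\frac12$. Because $\|z\|<1\le\ell_g$, each $g\in\mathcal A$ satisfies

$$\frac{\partial\bar f}{\partial z_{g,k(g)}}\le\frac{2e_g}{16}-\frac{e_g}{4}=-\frac{e_g}8.$$

Let $v$ have entries $e_g/a$ in these coordinates and zeros elsewhere. Then $\langle\nabla\bar f,v\rangle\le-a/8<-\frac1{12}$, and $\langle(0,y,z),v\rangle\le\|z\|<1$.

*Case 4: $s_l\in[\frac14,\frac34]$ for some $l$.* Then $1\le l\le K$, and $y_l$ lies in a fixed compact subset of $(1,2)$. Thus $\partial\bar f/\partial y_l\le-\Psi'(y_l)\le-c$. Take $v$ in the positive $y_l$-direction.

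*Case 5: all remaining points.* Here $\Psi(8P)=1$. The derivative $\partial_\tau Q_0$ is a convex combination of $1-2s_{j-1}$ and $1-2s_j$. Since Cases 2 and 4 fail, one of $s_{j-1},s_j$ exceeds $\frac34$, and the other, say $s_l$, is below $\frac14$. Then $l\ge1$ and $y_l<2$.

If $y_l\le-2$, the term $\Pi(y_l)$ gives $\partial\bar f/\partial y_l\le-1$. Otherwise $\Phi'(y_l)\ge\frac15$. If $l=j$, then $B(\tau-j)=1$ and $Q_1$ gives $\partial\bar f/\partial y_l\le-3\theta/20$. If $l=j-1$, the term $-s_j\Phi(y_{j-1})$ of $Q_0$ gives $\partial\bar f/\partial y_l\le-3/20$. Again take $v$ in the positive $y_l$-direction. □

### D. The Hard Instance

*Rotation.* Let $n$ be the number of $y$- and $z$-coordinates. Let $U\in\mathbb R^{D\times n}$ be uniformly random with orthonormal columns. For $(\tau,\zeta)\in\mathbb R\times\mathbb R^D$, substitute

$$(y,z)=U^{\mathsf T}\rho(\zeta),\qquad\rho(\zeta)=\big(1-\Psi(\|\zeta\|^2/R^2)\big)\zeta.$$

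The map $\rho$ is the identity on the ball of radius $R$, and $\|\rho\|\le\sqrt2R$. Its first and second derivatives have norms at most $C$ and $C/R$, independently of $D$.

After this substitution, $\|\nabla_\zeta\bar f\|\le C\sqrt K$. Add to $\varphi$, and hence to $\bar f$, the term

$$A\big(\sqrt{R^2+\|\zeta\|^2}-R\big).$$

Its gradient has norm at least $A/\sqrt2$ when $\|\zeta\|\ge R$. We can therefore choose $A=O(\sqrt K)$ so that $\|\nabla\bar f\|\ge1$ there. When $\|\zeta\|<R$, the added term increases the derivative along the rotated direction of Lemma 4 by at most $2A/R$. For large $R$, it follows that

$$y_K\le1\quad\Longrightarrow\quad\|\nabla\bar f\|\ge c_0/2.\tag{8}$$

We also take $R\ge\sqrt K+1/d_{\min}$. The second derivatives of $\rho$ and of the added term then contribute $O(1)$ to the Hessians of $\varphi$ and $h_g/w_g$.

*Data.* A client $i$ in a kept tier $g$ has the sample function

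$$\varphi+\frac1{w_g\pi_i}\sum_k\xi_kh_{g,k},$$

where the entries $\xi_k$ of a sample are independent Bernoulli$(\pi_i)$ variables. Every other client has the function $\varphi$. The weighted mean of the local objectives is $\bar f$.

By Lemma 3, there is a universal $C_1\ge1$ with three properties. The local objectives are $C_1$-smooth and bounded below. The gap of $\bar f$ at the origin is at most $C_1K$. The second moment of a sample gradient is at most $C_1(K+e_g^2/(w_g^2\pi_i))$, where the second term is absent outside the kept tiers.

*Scaling.* Let $\eta=4\sqrt\epsilon/c_0$. Replace each sample function $F$ by $x\mapsto(C_1\eta^2/L)\,F(Lx/(C_1\eta))$, which multiplies gradients by $\eta$. Set

$$x_0=0,\qquad K=\left\lfloor\frac{L\Gamma'}{2C_1^2\eta^2}\right\rfloor,\qquad\pi_i=\frac{2C_1\eta^2e_g^2}{w_g^2G_i^2}.\tag{9}$$

The condition on $\epsilon$ ensures that $\pi_i\le1$ and $K\ge1$, so $K\ge cL\Gamma'/\epsilon$. Assumptions 1–3 now hold for every $U$. By (8), $\|\nabla f\|^2\ge4\epsilon$ wherever $y_K\le1$. Below, we describe points by their unscaled coordinates.

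### E. Proof of Theorem 2

Let $\mathcal B$ be any finite number larger than the left side of (4). List the evaluations in order, and let each depend on all earlier ones. Stop the scheme, with output $x_0$, before its total price would exceed $8\mathcal B$. It then makes at most $8\mathcal B/\min_i\lambda_i$ evaluations.

By Markov's inequality, this stopping occurs with probability at most $\frac18$. By accuracy, the original output has $y_K\le1$ with probability at most $\frac14$. Hence the stopped scheme outputs a point with $y_K>1$ with probability at least $\frac58$.

*Step 1: an auxiliary experiment.* Run the stopped scheme against the following oracle, using the same $U$, samples, and internal randomness. The oracle keeps a set of *exposed* coordinates, initially empty. Suppose that the exposed chain coordinates are $y_1,\dots,y_p$. At a query $(\tau,\zeta)$, the oracle does three things.

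(a) It computes $P$ with all unexposed coordinates set to zero. If $p<K$, $|\tau-p-1|\le2$, and $P\ge\frac18$, it exposes $y_{p+1}$.

(b) If the client is in a kept tier $g$, it inspects the at most three entries $\xi_k$ with $|\tau/\ell_g-k|\le1$. It exposes $z_{g,k}$ for each inspected entry equal to $1$.

(c) It answers from the sample function in which the columns of $U$ that remain unexposed are replaced by zero.

Call a query or output *regular* if every coordinate unexposed just before it has absolute value below $\vartheta=\min_ge_g/32$.

We claim that a regular query receives the true answer. Near such a point, the terms $\Psi(y_j)$, $\Pi(y_j)$, and $\Psi(32z_{g,k}/e_g)$ vanish for all previously unexposed coordinates. These coordinates can therefore enter only through $\Phi$ or $h_{g,k}$.

- In $Q_0$, the coefficient $s_{j+1}$ of $\Phi(y_j)$ vanishes for $j>p$.
- In $Q_1$, the factor $s_{j-1}$ vanishes for $j>p+1$.
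- For $j=p+1$, the factor $B(\tau-j)\Psi(8P)$ vanishes near the point unless (a) exposes $y_j$.
- The term $\xi_kh_{g,k}$ vanishes near the point unless (b) exposes $z_{g,k}$.

This proves the claim.

In the auxiliary experiment, the answers and the choice of columns to expose depend only on the exposed columns and on randomness independent of $U$. Given the past, each unexposed column is thus uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality, a given query or output is irregular with probability at most $2nR^2/((D-n)\vartheta^2)$.

None of $n$, $R$, $\vartheta$, and the bound on the number of queries depends on $D$. For large $D$, all queries and the output are therefore regular with probability at least $\frac78$. On that event the two experiments coincide, and an output with $y_K>1$ requires $y_K$ to be exposed. Hence

$$\mathbb P(y_K\text{ is exposed in the auxiliary experiment})\ge\tfrac12.\tag{10}$$

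*Step 2: finishing the chain requires many exposures.* In the auxiliary experiment, let $\Sigma$ be the sum of $e_g^2\ell_g$ over all exposed coordinates $z_{g,k}$.

Suppose that $y_K$ is exposed. Then rule (a) was triggered for every $j=1,\dots,K$, so

$$\sum_{\substack{z_{g,k}\text{ exposed}\\|j-k\ell_g|\le\ell_g+2}}e_g^2\ge\frac18.$$

A pair $(g,k)$ occurs in this sum for at most $2\ell_g+5\le3\ell_g$ values of $j$. Summing over $j$ gives $\Sigma\ge K/24$. By (10), the final value of $\Sigma$ satisfies $\mathbb E\Sigma\ge K/48$.

*Step 3: exposures are expensive.* An entry inspected earlier exposes nothing new. An entry inspected for the first time is independent of the past. By (6) and (9), a query to client $i$ in tier $g$ therefore increases $\Sigma$, in conditional expectation, by at most

$$3\pi_ie_g^2\ell_g=\frac{6C_1\Lambda\eta^2e_g^5}{w_g^3G_i^2}\le\frac{C\epsilon\,32^g}{HG_i^2}\le\frac{C\epsilon\lambda_i}{H}.$$

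Queries to other clients do not increase $\Sigma$. The total price is at most $8\mathcal B$, so $\mathbb E\Sigma\le C\epsilon\mathcal B/H$. With Step 2, this gives $\mathcal B\ge cKH/\epsilon\ge cL\Gamma'H/\epsilon^2$, which proves (4).

Finally, a round makes at most $MI$ evaluations, each by a client whose latency is at most the length of the round. Thus $\sum_i\delta_in_i\le MI\Delta$. Taking $\lambda=\delta$ gives the bound on $\Delta^*$. □

## Appendix C: Proofs of the Comparisons

### A. Proof of Proposition 1

Let $\kappa(u)=\kappa_{(k)}$ on $(u_{k-1},u_k]$, and let $\psi(u)=u\,\kappa(u)^{1/3}$. Then

$$H^{2/5}=\frac65\int_0^1\psi^{6/5}\,\frac{du}u,\qquad H_{1/3}^{1/3}=\int_0^1\psi\,\frac{du}u.$$

Since $\kappa$ is nonincreasing, $\psi\le H_{1/3}^{1/3}$ and $\psi\le H^{1/3}$. The first bound gives $H\le(6/5)^{5/2}H_{1/3}\le2H_{1/3}$. The inequality $H_{1/3}\le H_{1/2}$ is monotonicity of power means.

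The function $\kappa$ is constant on $(0,d_{\min}]$, so this interval contributes $\psi(d_{\min})\le H^{1/3}$ to the second integral. By Hölder's inequality, the rest contributes at most $H^{1/3}\log^{1/6}(1/d_{\min})$. Cubing proves the second claim.

Finally, $\kappa(u)\le H/\max\{u,d_{\min}\}^3$. Integrating its square root gives $H_{1/2}^{1/2}\le3\sqrt{H/d_{\min}}$. □

### B. Proof of Corollary 2

(a) Here $H=G^2(2-w^{6/5})^{5/2}=\Theta(G^2)$ and $H_{1/2}=G^2(1-w+w^{-1/2})^2$. Apply Corollary 1.

For the other parts, let $q$ be the expected number of slow draws in a round. A slow client appears with probability at least $1-e^{-q}$, so

$$\bar\delta\ge\tfrac12w^{-3}\min\{q,1\}.\tag{11}$$

(b) Theorem 2 with all prices equal to $1$ gives $TMI\ge cX$. Next, give the slow clients price $1$ and let the other prices tend to zero. Since $H(\lambda)\ge w^3G^2$, we obtain $TqI\ge cw^3X$. As $1/M\ge w^3$, the two bounds give $T\min\{q,1\}\ge cw^3X/I$. Now use (11).

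(c) Cauchy–Schwarz, over the slow clients and over all clients, gives

$$V\ge G^2\max\{w^2/q,\ 1/M\}\ge G^2w^2/\min\{q,1\}.$$

Multiply by (11). □

### C. Proof of Proposition 2

Let $A_t$ be the sum of the weights in (5). Then $\mathbb EA_t=1$ and $\gamma LA_t\le1$. We use two one-dimensional instances with $x_0=0$. In each, all clients have the same objective.

In the first, there is no noise. The derivative $f'$ equals $-2\sqrt\epsilon$ up to $x=\Gamma/(4\sqrt\epsilon)$, then rises with slope $L$ to zero and stays there. The gap is $\Gamma/2+2\epsilon/L\le\Gamma$. We have $x_T\ge0$ and $\mathbb Ex_T\le2\gamma T\sqrt\epsilon$. If $\gamma T\le\Gamma/(16\epsilon)$, Markov's inequality gives $\mathbb Ef'(x_T)^2\ge2\epsilon$. Hence $\gamma T>\Gamma/(16\epsilon)$, and in particular $\gamma LT\ge1$.

In the second, $f'(x)$ is $Lx$ clipped to $[-G/2,G/2]$, and each sample gradient adds an independent symmetric sign times $G/2$. Since $\gamma LA_t\le1$, each iterate is a convex combination of the previous one and the points $\pm G/(2L)$. Clipping therefore never occurs, and

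$$\mathbb Ex_{t+1}^2\ge(1-\gamma L)^2\,\mathbb Ex_t^2+\gamma^2V/4.$$

With $\gamma LT\ge1$, this gives $\mathbb Ef'(x_T)^2\ge\gamma LV/16$. Thus $\gamma\le16\epsilon/(LV)$.

The two instances together give $T\ge L\Gamma V/(256\epsilon^2)$. Multiply by $\bar\delta$ and apply Corollary 2(c). □

## References

[1] X. Chen, X. Zhou, H. Zhang, M. Sun, and H. V. Poor, "Client selection for wireless federated learning with data and latency heterogeneity," *IEEE Internet of Things J.*, 2024, doi: 10.1109/JIOT.2024.3425757.

[2] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," in *Proc. IEEE INFOCOM*, 2022, pp. 1739–1748.

[3] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Machine Learning Research*, 2022.

[4] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, vol. 97, no. 4, pp. 558–625, 1934.

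[5] P. Zhao and T. Zhang, "Stochastic optimization with importance sampling," *arXiv:1401.2753*, 2014.

[6] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," *arXiv:2604.28020*, 2026.

[7] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," *arXiv:2602.11789*, 2026.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *arXiv:2305.12387*, 2023.

[9] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," *arXiv:2106.04159*, 2021.

[10] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, vol. 82, 2022.

[11] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," *arXiv:2610.15543*, 2026.

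[12] R. G. Brown, *Smoothing, Forecasting and Prediction of Discrete Time Series*. Prentice-Hall, 1963.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, pp. 165–214, 2023.

[15] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *arXiv:2302.03775*, 2023.
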